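# On the Worst-Case Delay in the Superlinear Convergence Bound for MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract** Simoncini and Szyld bound the MINRES residuals from above by those of a comparison process, restarted at step $m$ with $k$ eigencomponents removed. A bound in the opposite direction is presented. Suppose that the removed eigenvalues lie in $(-1,1)$, that $k$ harmonic Ritz values have entered this interval by step $m$, and that the other eigenvalues have moduli in $[1,\kappa]$. Then the comparison process reaches every later MINRES residual norm, with a delay that is bounded independently of the accuracy and of the dimension. It is shown that, as $m-k$ and $\kappa$ tend to infinity, the worst-case delay is $(c_2+o(1))(m-k)\kappa$ iterations, with $c_2\approx0.7814$. This remains so when the $k$ harmonic Ritz values are arbitrarily accurate. If the other eigenvalues are positive, the worst-case delay is $(c_1+o(1))(m-k)\sqrt\kappa$, where $c_1\approx0.6627$ is the Laplace limit. For $k=0$ these formulas give the worst-case cost of a single restart of MINRES or of Conjugate Gradients.

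## 1 Introduction

The MINRES method of Paige and Saunders [6] is a standard solver for linear systems

$$Ax=b, \tag{1}$$

with $A$ real, symmetric, nonsingular and possibly indefinite. Its convergence often accelerates as the iteration proceeds. Simoncini and Szyld [11] explain this by means of a *comparison process*. One removes from the residual $r_m$ its components along $k$ eigenvectors and starts MINRES afresh, obtaining residuals $\bar r_0,\bar r_1,\dots$. Then

$$\|r_{m+j}\|\le F_m\|\bar r_j\|, \tag{2}$$

where $F_m$ is close to one when harmonic Ritz values are close to the $k$ eigenvalues.

Our aim is to determine how much is lost in (2). No constant factor reverses this inequality in general, so we measure the loss in iterations. We ask for the least *delay* $\ell$ such that

$$\|\bar r_{j+\ell}\|\le\|r_{m+j}\|. \tag{3}$$

Since a restart discards the work of $m$ steps, one might expect $\ell=m$ to suffice. This is far from true.

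We assume that the removed eigenvalues lie in the gap that the rest of the spectrum leaves around the origin, and that $k$ harmonic Ritz values have entered this gap. We show that (3) then holds for all $j$, with a delay that can be computed from the other $m-k$ harmonic Ritz values and from intervals containing the remaining eigenvalues. For remaining eigenvalues with moduli in $[1,\kappa]$, the worst-case delay is asymptotic to $c_2(m-k)\kappa$, with $c_2\approx0.7814$, even if $F_m$ is arbitrarily close to one.

Section 2 fixes the notation, and earlier work is recalled in Section 3. The lower bound for $\|r_{m+j}\|$ and its sharpness are proved in Section 4. The worst-case delay is determined in Section 5. All statements refer to exact arithmetic.

## 2 Notation and preliminaries

Let $(\lambda_i,z_i)$ be the eigenpairs of $A$, with orthonormal $z_i$, and write $r_0=\sum_i\gamma_iz_i$. Let $\mathcal P_m$ be the set of real polynomials $p$ of degree at most $m$ with $p(0)=1$. The MINRES residual is $r_m=p_m(A)r_0$, where $p_m$ minimizes the Euclidean norm $\|p(A)r_0\|$ over $\mathcal P_m$. As long as $\mathcal K_m=\operatorname{span}\{r_0,\dots,A^{m-1}r_0\}$ has dimension $m$,

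$$p_m(t)=\prod_{i=1}^m\bigl(1-t/\theta_i^{(m)}\bigr).$$

The $\theta_i^{(m)}$ are the *harmonic Ritz values*. Their reciprocals are the Ritz values of $A^{-1}$ with respect to $A\mathcal K_m$; see, e.g., [5]. A zero Ritz value corresponds to $\theta_i^{(m)}=\infty$.

We let $E$ be either $[1,\kappa]$ or $[a_1,a_2]\cup[1,\kappa]$, where $\kappa>1$ and $a_1<a_2<0$, and we write $\|f\|_E=\max_E|f|$. The main cases are

$$E_1=[1,\kappa],\qquad E_2=[-\kappa,-1]\cup[1,\kappa].$$

The *gap* $G$ is the component of $\mathbb R\setminus E$ containing the origin, that is, $(-\infty,1)$ or $(a_2,1)$. Our standing hypothesis is the following.

**(H)** *The eigenvalues $\lambda_1,\dots,\lambda_k$ lie in $G$, and all others lie in $E$. Moreover, $r_m\ne0$, and $k$ harmonic Ritz values $\theta_1^{(m)},\dots,\theta_k^{(m)}$ lie in $G$.*

For $k=0$ there is no condition on the harmonic Ritz values. The comparison process is MINRES started from $\bar r_0=\sum_{i>k}p_m(\lambda_i)\gamma_iz_i$. We put

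$$\nu=m-k,\qquad \omega(t)=\prod_{i\le k}(1-t/\lambda_i),\qquad \omega_m(t)=\prod_{i\le k}\bigl(1-t/\theta_i^{(m)}\bigr),\qquad \tilde p=p_m/\omega_m .$$

We shall use a consequence of Cauchy's interlacing theorem. Let $I=[0,1]$ or $I=[1/a_2,1]$, according to the form of $E$. A nonzero number $t$ lies in $G$ exactly when $1/t\notin I$, so that $A^{-1}$ has $k$ eigenvalues outside $I$. At most $k$ of its Ritz values can then lie outside $I$. As the subspace grows they move away from $I$, without passing the corresponding eigenvalues. Hence $\tilde p$ has no zeros in $G$. Furthermore, since $|1-t/\theta|=|t|\,|1/t-1/\theta|$, for every $N\ge m$ with $\dim\mathcal K_N=N$ we have

$$|\omega_m(t)|\le|\omega_N(t)|\le|\omega(t)|,\qquad t\in E. \tag{4}$$

## 3 Known bounds involving the comparison process

The bound (2) is proved in [11, Theorem 1] for $k=1$, and its extension to several eigenvalues is indicated there. It follows by multiplying the residual polynomial of the comparison process by $\omega\tilde p$. We use it with

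$$F_m=\|\omega/\omega_m\|_E .$$

In [11] the maximum is taken over the remaining eigenvalues only. By (4), that factor lies between one and ours, so our examples with $F_m$ near one apply to it as well.

The model for (2) is the theorem of van der Sluis and van der Vorst [12] for Conjugate Gradients (CG). Related bounds exist for GMRES [13], for block CG [9], and in terms of invariant subspaces [10]. All of them estimate the original process from above. Vecharynski and Langou [14] show that, for normal matrices, a restart cycle cannot reduce the residual by a better factor than the preceding cycle of equal length. We are not aware of earlier bounds for the delay in (3).

Potential theory is used in [2], [3] to obtain superlinear bounds for CG from the eigenvalue distribution. We use the same tools for a different extremal problem. On one interval it concerns Lorentz's incomplete polynomials, whose growth has been studied extensively; see [7], [8].

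## 4 A new a-posteriori lower bound

For a continuous function $f$ on $E$ and $\ell\ge\nu$, let

$$W_\ell(f)=\min_{s\in\mathcal P_{\ell-\nu}}\|fs\|_E .$$

For $\ell<\nu$ we set $W_\ell(f)=\infty$.

**Theorem 1.** *Assume (H). Then, for all $j\ge0$ and $\ell\ge\nu$,*

$$\|\bar r_{j+\ell}\|\le W_\ell(\tilde p)\,\|r_{m+j}\| .$$

*Proof.* Let $N=m+j$, or let $N$ be the step at which MINRES terminates if this comes earlier. Let $s$ attain $W_\ell(\tilde p)$, and put $q=s\,p_N/\omega_N$. Then $q(0)=1$ and $\deg q\le\ell-\nu+N-k\le j+\ell$. Moreover,

$$q\,p_m=s\tilde p\;\frac{\omega_m}{\omega_N}\;p_N .$$

By (4) and the minimizing property of the comparison process,

$$\|\bar r_{j+\ell}\|^2\le\sum_{i>k}q(\lambda_i)^2p_m(\lambda_i)^2\gamma_i^2\le W_\ell(\tilde p)^2\,\|r_N\|^2.\qquad\square$$

An explicit delay is obtained by embedding each factor of $\tilde p$ in a Chebyshev polynomial. A similar device is used for small eigenvalues in [1].

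**Corollary 1.** *Assume (H) with $E=E_\sigma$, $\sigma\in\{1,2\}$. Then, for all $j\ge0$,*

$$\|\bar r_{j+\ell}\|\le\|r_{m+j}\|\le F_m\|\bar r_j\|,\qquad\text{where}\quad \ell=\sum_{i=k+1}^m\sigma\left\lceil\frac\pi4\Bigl(\frac{\kappa}{|\theta_i^{(m)}|}\Bigr)^{\sigma/2}\right\rceil ,$$

*and an infinite harmonic Ritz value contributes $1$ to the sum.*

*Proof.* For a finite zero $\theta$ of $\tilde p$, let $d=\lceil\frac\pi4(\kappa/|\theta|)^{\sigma/2}\rceil$ and

$$P_\theta(t)=T_d\Bigl(1-2\sin^2\bigl(\tfrac{\pi}{4d}\bigr)\,(t/\theta)^\sigma\Bigr),$$

with $T_d$ the Chebyshev polynomial. Then $P_\theta\in\mathcal P_{\sigma d}$ and $P_\theta(\theta)=0$. For $t\in E_\sigma$ the argument of $T_d$ lies in $[-1,1]$, so $\|P_\theta\|_E\le1$. The choice $s=\tilde p^{-1}\prod_\theta P_\theta$ gives $W_\ell(\tilde p)\le1$. $\square$

We next show that the constant in Theorem 1 is sharp up to the factor $F_m$. We start from a problem of order $m+j$ and append arbitrarily small components, which are practically invisible during the first $m$ steps.

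**Theorem 2.** *Let $\nu,j\ge1$ and $\ell\ge0$. Let $A_0$ be diagonal of order $m+j$ with distinct nonzero eigenvalues, and let $u$ have no zero entries. Suppose that MINRES for $A_0$ with initial residual $u$ satisfies (H), and that its polynomial $p_m$ vanishes at no eigenvalue of $A_0$ in $E$. Let $0<C<W_\ell(\tilde p)/F_m$. Then there are a diagonal matrix $B$ with spectrum in $E$ and a vector $v$ such that, for all small $\varepsilon>0$, the problem*

$$A=\begin{bmatrix}A_0&\\&B\end{bmatrix},\qquad r_0=\begin{bmatrix}u\\ \varepsilon v\end{bmatrix}$$

*satisfies (H) and $\|\bar r_{j+\ell}\|>C\|r_{m+j}\|>0$. As $\varepsilon\to0$, its $m$th residual polynomial $p_m^\varepsilon$ tends to $p_m$, and its factor in (2) tends to $F_m$.*

*Proof.* Let $X$ be the set of the $\nu+j$ eigenvalues of $A_0$ in $E$. Put $\chi(t)=\prod_{x\in X}(1-t/x)$ and $f=p_m/\omega$. Since $|f|\ge|\tilde p|/F_m$ on $E$, we have $W_\ell(f)>C$.

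Suppose first that $\ell\ge\nu$. The functions $fs$ lie in a finite-dimensional space. Hence a sufficiently fine finite set $Z\subset E\setminus X$ satisfies

$$C':=\min_{s\in\mathcal P_{\ell-\nu}}\max_{Z}|fs|>C.$$

In the spirit of [4], we turn this min-max value into a starting vector. By the duality of the maximum norm and the 1-norm, there are numbers $\alpha_y$ with $\sum_{y\in Z}|\alpha_y|=1$ and $\sum_y\alpha_yf(y)s(y)=C'$ for all $s\in\mathcal P_{\ell-\nu}$. Let $B=\operatorname{diag}(Z)$ and $g_y=|\alpha_y|^{1/2}$. Then $\|g\|=1$, and the Cauchy–Schwarz inequality gives

$$\|f(B)s(B)g\|\ge C'\qquad\text{for all } s\in\mathcal P_{\ell-\nu}. \tag{5}$$

If $\ell<\nu$, let $B$ be any single point of $E\setminus X$, and $g=1$. In both cases put $v=(\omega\chi)(B)^{-1}g$.

The least squares problem defining $p_m$ has full rank, so $p_m^\varepsilon\to p_m$. Since $G$ is open, (H) persists and the factor in (2) converges. The polynomial $\omega\chi\in\mathcal P_{m+j}$ annihilates $A_0$, whence $\|r_{m+j}\|\le\varepsilon$. Also $r_{m+j}\ne0$, because $r_0$ has components for more than $m+j$ distinct eigenvalues.

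It remains to exclude that $\|\bar r_{j+\ell}\|\le C\varepsilon$ along a sequence $\varepsilon\to0$. Suppose this happens, and write $\bar r_{j+\ell}=q(A)\bar r_0$ with $q\in\mathcal P_{j+\ell}$. The entries of $\bar r_0$ belonging to $X$ have nonzero limits, so $q=O(\varepsilon)$ on $X$.

If $\ell<\nu$, these values determine $q$, which contradicts $q(0)=1$.

If $\ell\ge\nu$, let $q_0$ be the polynomial of degree at most $\nu+j$ that vanishes at $0$ and agrees with $q$ on $X$. Its coefficients are $O(\varepsilon)$, and $q=\chi s+q_0$ with $s\in\mathcal P_{\ell-\nu}$. The last block of $\bar r_{j+\ell}/\varepsilon$ is therefore

$$(p_m^\varepsilon/\omega)(B)\,s(B)\,g+O(\varepsilon).$$

On $Z$ we have $|p_m^\varepsilon/\omega|\ge(1-o(1))|f|$. By (5), this block has norm at least $C'-o(1)$, again a contradiction. $\square$

In particular, taking $\ell=0$ shows that $\|\bar r_j\|/\|r_{m+j}\|$ is unbounded whenever $\nu,j\ge1$.

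## 5 The worst-case delay

Fix $m>k\ge0$ and $j\ge1$. We denote by $D(E)$ the least $\ell$ for which (3) holds for every problem satisfying (H), of any dimension. Let $L(E)$ be the least degree of a polynomial $P$ such that

$$P(0)=1,\qquad (1-t)^\nu\text{ divides }P,\qquad \|P\|_E\le1 .$$

**Proposition 1.** *We have $D(E)\ge L(E)$, with equality for $E=E_1$. The inequality remains true if one admits only problems with prescribed distinct nonzero $\lambda_1,\dots,\lambda_k\in G$ and with $F_m$ as close to one as desired.*

*Proof.* Take $x_1<\dots<x_{\nu+j}$ in $[1,1+\delta]\subset E$, and let

$$A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_k,x_1,\dots,x_{\nu+j}).$$

Let the first $m$ entries of $u$ be $1$ and the last $j$ be $\eta>0$. Put $\phi(t)=\omega(t)\prod_{i\le\nu}(1-t/x_i)$. Since $\|\phi(A_0)u\|=O(\eta)$, the polynomial $p_m$ is $O(\eta)$ at the $m$ zeros of $\phi$. Thus $p_m\to\phi$ as $\eta\to0$. It follows that (H) holds for small $\eta$ and that $F_m\to1$.

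For small $\eta$, $p_m$ does not vanish at $x_l$ for $l>\nu$. For $i\le\nu$, let $\phi_i=\phi/(1-t/x_i)$. The orthogonality of the $m$th residual to $A_0\phi_i(A_0)u$ gives

$$x_i\phi_i(x_i)p_m(x_i)=-\eta^2\sum_{l>\nu}x_l\,\phi_i(x_l)\,p_m(x_l).$$

These $x_l$ lie to the right of all zeros of $\phi$. For small $\eta$ the terms of the sum are therefore nonzero and of one sign, so $p_m(x_i)\ne0$. Hence Theorem 2 applies.

Letting $\eta\to0$ and then $\delta\to0$, we have $\tilde p\to(1-t)^\nu$. The norms $\|(1-t)^\nu s\|_E$ and $\|s\|_E$ are equivalent on polynomials of bounded degree, so $W_\ell(\tilde p)/F_m\to W_\ell((1-t)^\nu)$. For $\ell<L(E)$ this limit exceeds one, and Theorem 2 provides a problem violating (3).

Now let $E=E_1$, and let $P=(1-t)^\nu s$ attain $L(E_1)$. In each factor $1-\alpha t$ of $s$, replace $\alpha\in\mathbb C$ by the nearest point of $[0,1]$. This does not increase $|s|$ on $E_1$. All factors of $\tilde ps$ now have the form $1-\alpha t$ with $\alpha\in[0,1]$. For $1\le t\le2$ each has modulus at most one. For $t\ge2$ we have $|1-\alpha t|\le t-1$, and so $|\tilde ps|\le|P|$. Thus $\|\tilde ps\|_E\le1$, and Theorem 1 gives $D(E_1)\le L(E_1)$. $\square$

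For instance, $D(E_1)=\nu$ exactly when $\kappa\le2$. Our main result describes larger $\kappa$. For $\sigma\in\{1,2\}$, let

$$c_\sigma=\max_{0<\xi<1/\sqrt\sigma}\ \sigma\sqrt{1-\sigma\xi^2}\;\operatorname{artanh}\xi . \tag{6}$$

Then $c_1=\max_{t>0}t/\cosh t\approx0.6627$ is the Laplace limit, and $c_2\approx0.7814$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $\sigma\in\{1,2\}$, $\kappa\ge4$, $\nu=m-k\ge1$ and $j\ge1$,*

$$c_\sigma\,\nu\,(\kappa-4)^{\sigma/2}\ \le\ D(E_\sigma)\ \le\ c_\sigma\,\nu\,\kappa^{\sigma/2}+C\bigl(\nu+\kappa^{\sigma/2}\log2\nu\bigr).$$

*The lower bound also holds under the restrictions of Proposition 1.*

The proof needs some preparation. The maximizer $\xi$ in (6) solves

$$\frac{1-\sigma\xi^2}{1-\xi^2}=\sigma\xi\operatorname{artanh}\xi. \tag{7}$$

The left side is nonincreasing and the right side is increasing. Evaluating both gives $0.83<\xi<0.84$ for $\sigma=1$, and $0.525<\xi<0.53$ for $\sigma=2$. Put $\beta=1/(1-\sigma\xi^2)$, so that $3.2<\beta<3.4$ and $2.2<\beta<2.3$, respectively. Define

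$$\tau=2c_\sigma/\sigma,\qquad \psi(x)=(x-\beta)(x+1)^{\sigma-1},\qquad M(x)=\sqrt{\max\{-\psi(x),0\}} .$$

By (7), $\tau=2/\sqrt{\beta-1}$ for $\sigma=1$, and $\tau=2\sqrt2/((\beta+1)\sqrt{\beta-1})$ for $\sigma=2$. In both cases the polynomial

$$Q(x)=\tau\,\psi'(x)(x-1)-2M(1)$$

vanishes at $\beta$. It is convex and $Q(1)<0$. For $\sigma=2$ we also have $Q(-1)=\tau(\beta+1)(3-\beta)>0$. Therefore

$$Q<0\ \text{ on }[1,\beta),\qquad Q\ge0\ \text{ on }S_\infty:=\{x\in\mathbb R:\psi(x)\ge0\}. \tag{8}$$

For a measure $\mu$ we write $U_\mu(t)=\int\log|1-t/x|\,d\mu(x)$. We need two classical Green functions; see, e.g., [7] for the background.

First, for $Y>0$, the set $S_Y=\psi^{-1}([0,Y^2])$ is a polynomial preimage of an interval. Its equilibrium measure $\mu_Y$ and its Green function $g_Y$ with pole at infinity satisfy

$$d\mu_Y=\frac{|\psi'|\,dx}{\sigma\pi\sqrt{\psi\,(Y^2-\psi)}},\qquad g_Y(t)=\frac2\sigma\operatorname{arsinh}\frac{M(t)}Y,\qquad U_{\mu_Y}=g_Y-g_Y(0). \tag{9}$$

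The middle formula holds for real $t$ with $\psi(t)\le Y^2$.

Second, the Green function of $\mathbb C\setminus S_\infty$ with pole at $1$ is

$$g_*(t)=\log\left|\frac{1+\zeta}{1-\zeta}\right|,\qquad \zeta=\sqrt{\frac{\beta-t}{\beta-1}\Bigl(\frac2{t+1}\Bigr)^{\sigma-1}},\quad \operatorname{Re}\zeta>0 .$$

It extends by zero to $S_\infty$. We have $g_*(0)=2\operatorname{artanh}\xi=\tau M(0)$, and $g_*'(t)=-M(1)/((t-1)M(t))$ on $(1,\beta)$. The harmonic measure $\mu_*$ on $S_\infty$ at the point $1$ satisfies

$$d\mu_*=\frac{M(1)\,dx}{\pi|x-1|\sqrt{\psi}},\qquad U_{\mu_*}(t)=g_*(t)+\log|1-t|-g_*(0). \tag{10}$$

We pass from measures to polynomials by the usual division into equal masses; cf. [2], [7]. The following form gives an error that is uniform in $\kappa$.

**Lemma 1.** *Let $\mu$ be a finite positive measure without atoms, with compact support in $\mathbb R\setminus\{0\}$. There is a real polynomial $s$ with $s(0)=1$ and $\deg s\le\mu(\mathbb R)$ with the following property. If a real $t\ne0$ and $K\ge2$ satisfy*

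$$\mu\{x:|1-t/x|\le\delta\}\le K\sqrt\delta\qquad\text{for }0<\delta\le1/4,$$

*then $|s(t)|\le e^2K^2\exp U_\mu(t)$.*

*Proof.* Divide the positive axis at points $0=x_0<x_1<\dots<x_d<x_{d+1}=\infty$ into intervals $I_i=(x_{i-1},x_i]$, with $\mu(I_i)=1$ for $i\le d$ and $\mu(I_{d+1})<1$. Divide the negative axis in the same way, moving away from the origin. The zeros of $s$ are the finite nonzero division points.

By symmetry, let $t>0$, and put $\varphi(x)=\log|1-t/x|$. On the negative axis $\varphi$ is positive and decreases with $|x|$. Its sum over the negative zeros is thus at most its integral over that axis.

On the positive axis $\varphi$ decreases up to $t$, and is increasing and negative beyond $t$. Let $t\in I_l$. Then $\varphi(x_i)\le\int_{I_i}\varphi\,d\mu$ for $1\le i<l$, and $\varphi(x_i)\le\int_{I_{i+1}}\varphi\,d\mu$ for $l\le i\le d$. Summing, we obtain

$$\log|s(t)|-U_\mu(t)\le-\int_{I_l}\varphi\,d\mu\le\int_0^\infty\min\{1,Ke^{-v/2}\}\,dv=2\log K+2.\qquad\square$$

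Let $w(t)=\max\{|1-t|,\,2/3\}$. This weight covers a whole range of harmonic Ritz values at once, since

$$|1-t/\theta|\le w(t)\qquad\text{for }1\le\theta\le3,\ |t|\ge1. \tag{11}$$

**Lemma 2.** *There is an absolute constant $C_0$ such that, for $\kappa\ge C_0$ and every integer $N\ge C_0$, some real polynomial $s$ satisfies*

$$s(0)=1,\qquad\|w^Ns\|_{E_\sigma}\le1,\qquad\deg s\le c_\sigma N\kappa^{\sigma/2}+C_0\bigl(N+\kappa^{\sigma/2}\log N\bigr).$$

*Proof.* All constants below are absolute. Choose $Y$ with $Y^2=\max_{E_\sigma}\psi$, so that $Y=\kappa^{\sigma/2}+O(1)$. For $0\le\varepsilon\le1$, let

$$\mu=\tfrac\sigma2(\tau+\varepsilon)\,Y\mu_Y-\mu_*|_{S_Y}.$$

The first term has density at least $\tau|\psi'|/(2\pi\sqrt\psi)$ on $S_Y$. By (8) and (10), $\mu$ is a positive measure.

On $S_\infty\setminus S_Y$ we have $|x|\ge\kappa$, and this set has $\mu_*$-measure $O(1/Y)$. Also $\log|1-t/x|\le\log2$ there, for $t\in E_\sigma$. Hence (9) and (10) give

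$$U_\mu(t)\le h(t)+\varepsilon\bigl(M(t)-M(0)\bigr)+C_1/Y,\qquad t\in E_\sigma, \tag{12}$$

where $h(t)=\tau M(t)-g_*(t)-\log|1-t|$, extended continuously to $t=1$.

The function $H=h+\log w$ vanishes on $S_\infty$. We claim that $H<0$ on $[1,\beta)$. On $[5/3,\beta)$ we have $H=\tau M-g_*$, and by (8),

$$H'(t)=-\frac{Q(t)}{2(t-1)M(t)}>0 .$$

Since $H(\beta)=0$, the claim holds there.

To treat $[1,5/3]$, observe that $U_\mu$ is concave on $[0,\beta)$. For $\varepsilon=0$ it tends there to $h$ as $Y\to\infty$. Thus $h$ is concave, and $h(0)=0$. Moreover,

$$h(1)=2-\log\bigl(4(\beta-1)\bigr)\quad(\sigma=1),\qquad h(1)=\frac4{\beta+1}-\log\frac{8(\beta-1)}{\beta+1}\quad(\sigma=2).$$

Both values are less than $0.16$. On $[1,5/3]$ we obtain $h(t)\le t\,h(1)<0.27<\log(3/2)$, which proves the claim.

Consequently $H$ is bounded above by a negative constant on $[1,2]$. On the rest of $E_\sigma$ we have $H\le0$ and $M\le M(2)<M(0)$. By (12), there are $c,\varepsilon_0>0$ such that

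$$U_\mu+\log w\le-c\,\varepsilon+C_1/Y\quad\text{on }E_\sigma,\qquad 0\le\varepsilon\le\varepsilon_0 . \tag{13}$$

We next check the hypothesis of Lemma 1. For $|t|\ge1$ and $\delta\le1/4$, the function $\psi$ varies by $O(\delta t^2)$ on $\{x:|1-t/x|\le\delta\}$. The image of $\mu_Y$ under $\psi$ is the arcsine distribution on $[0,Y^2]$, which gives an interval of length $\Delta$ mass at most $\sqrt\Delta/Y$. Thus Lemma 1 applies to $(N+2)\mu$ with $K=C_2N|t|$. Since $|t|\le\frac52w(t)$, the resulting polynomial satisfies, by (13),

$$w^N|s|\le C_3N^2\exp\bigl((N+2)(U_\mu+\log w)\bigr)\le C_3N^2\exp\bigl((N+2)(-c\,\varepsilon+C_1/Y)\bigr)$$

on $E_\sigma$. The right side is at most one for $\varepsilon=C_4(N^{-1}\log N+Y^{-1})$, with $C_4$ large enough. This $\varepsilon$ is at most $\varepsilon_0$ when $N$ and $\kappa$ are large. Finally, $\deg s\le(N+2)(c_\sigma+\varepsilon)Y$, which is of the stated form. $\square$

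*Proof of Theorem 3.* For the lower bound, take $Y^2=\psi(\kappa)\ge(\kappa-4)^\sigma$. Then $S_Y\subset E_\sigma$. Let $g$ be the Green function of the complement of $S_Y$ with pole at $1$. Since $S_Y\subset S_\infty$, we have $g(0)\ge g_*(0)$. By (9),

$$g_Y(0)\le\frac{2M(0)}{\sigma Y}=\frac{g_*(0)}{c_\sigma Y}.$$

Let $P\in\mathcal P_\ell$ be divisible by $(1-t)^\nu$. The function $\log|P|-\ell g_Y+\nu g$ is subharmonic off $S_Y$ and bounded above at infinity. The maximum principle, evaluated at the origin, gives

$$\log\|P\|_{E_\sigma}\ \ge\ \nu g(0)-\ell g_Y(0)\ \ge\ g_*(0)\Bigl(\nu-\frac{\ell}{c_\sigma Y}\Bigr). \tag{14}$$

Hence $L(E_\sigma)\ge c_\sigma\nu Y$, and Proposition 1 applies.

For the upper bound, split the $\nu$ zeros of $\tilde p$ into three groups: those in $[1,3]$, those in $[-3,-1]$, and the rest, including a possible zero at infinity. The second group is empty if $\sigma=1$. For each group we give a multiplier, equal to one at the origin, whose product with the factors of the group is bounded by one on $E_\sigma$. The cost of the group is its size plus the degree of the multiplier. By Theorem 1, (3) holds with $\ell$ equal to the total cost.

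For the last group we use the polynomials of Corollary 1. Each zero costs at most

$$\sigma\left\lceil\tfrac\pi4(\kappa/3)^{\sigma/2}\right\rceil\le c_\sigma\kappa^{\sigma/2}+2.$$

Suppose that one of the first two groups has $N$ elements. If $N,\kappa\ge C_0$, we use (11) and the polynomial $s(t)$ of Lemma 2, or $s(-t)$ for the second group. Otherwise we use Corollary 1 again, at a cost $O(N\kappa^{\sigma/2})=O(N+\kappa^{\sigma/2})$. Adding the three costs completes the proof. $\square$

For large $\nu$, a shorter delay cannot be compensated by a moderate factor. Let $0<\eta<1$ and $\ell\le(1-\eta)c_\sigma\nu(\kappa-4)^{\sigma/2}$. Since $g_*(0)>1$, inequality (14) and the construction in Proposition 1 yield problems with $\|\bar r_{j+\ell}\|>e^{\eta\nu}\|r_{m+j}\|$.

For positive definite $A$, CG has the same residual polynomials as MINRES started from $A^{-1/2}r_0$. The results for $E_1$, with $\lambda_1,\dots,\lambda_k$ positive, therefore hold for the comparison process of [12]. The residual norm is replaced by the $A$-norm of the error, and harmonic Ritz values by Ritz values.

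*Example 1.* Theorem 2 involves a limit, but long delays also occur at modest tolerances. Let $k=0$ and $m=1$. Let $d$ be even and $R\ge4$, let $t_1,\dots,t_d$ be the zeros of $T_d$, and put $y_i=Rd\,t_i$. Then $R\le|y_i|<Rd$, and $\sum_iy_i^{-2}=R^{-2}$ because $\sum_it_i^{-2}=d^2$. Consider

$$A=\operatorname{diag}(1,-1,y_1,\dots,y_d),\qquad r_0=(2,1,y_1^{-3},\dots,y_d^{-3})^T .$$

The polynomial $1-t^2$ shows that $\|r_2\|\le1/R$.

We have $p_1(t)=1-\alpha t$, with $\alpha=3/(5+\sum_iy_i^{-4})\in[\frac12,\frac35]$. The entries of $r_1$ thus have moduli at least $\frac45$, $\frac32$ and $\frac14y_i^{-2}$. At the origin, the Lagrange polynomials of the $d+2$ eigenvalues have moduli at most $1/(2\cos\frac\pi8)<0.55$ for $\pm1$, and at most $\frac{16}{15}R|y_i|^{-3}$ for $y_i$. For $q\in\mathcal P_{d+1}$, interpolation and the Cauchy–Schwarz inequality give

$$1=q(0)\le\bigl(0.61+(64/15)^2\bigr)^{1/2}\,\|q(A)r_1\|<5\,\|q(A)r_1\| .$$

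For $R=d=1000$, MINRES reaches a residual norm of at most $10^{-3}$ in two steps. If it is restarted after the first step, the norm stays above $1/5$ for another 1001 steps.

*Example 2.* Take $k=1$, as in [11], with $E=E_2$, $\kappa=10^4$, $m=21$ and $j=1$. By Theorem 3, there are problems with $F_{21}$ arbitrarily close to one for which the comparison process needs more than $156{,}000$ steps to reach $\|r_{22}\|$.

Such problems must have some small eigencomponents. Indeed, if all $\gamma_i\neq0$, then $|p_{m+j}(\lambda_i)|\le\|r_{m+j}\|/|\gamma_i|$, so that

$$\|\bar r_{j+m}\|\le\|p_{m+j}(A)\bar r_0\|\le\frac{\|r_m\|}{\min_i|\gamma_i|}\,\|r_{m+j}\| .$$

The examples in [11] have diagonal $A$ and $b=\mathbf 1$. With a zero initial guess, a delay of $m$ steps therefore suffices for them as soon as $\|r_m\|\le1$.
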